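# A one-sided proof of the Γ-UCB regret bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Geist (2015) for Γ-UCB, a bandit strategy with multiplicative indexes designed for Gamma rewards. We prove this bound, with its original constants and range of parameters, without any deviation inequality for the suboptimal arms. These arms enter only through their mean and variance, by way of Wald's identity and the Cauchy–Schwarz inequality. The same computation improves the leading constant by a factor of up to four, and it allows the suboptimal arms to be heavy-tailed.

**Keywords:** Stochastic multi-armed bandits, Gamma-distributed rewards, Wald's identity

## 1. Introduction

This note deals with stochastic bandits whose arms have Gamma laws. The law $\Gamma(a,b)$, with form parameter $a>0$ and scale parameter $b>0$, has a density on $(0,\infty)$ proportional to $x^{a-1}e^{-x/b}$. We use only three facts about $X\sim\Gamma(a,b)$:

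$$\mu=\mathbb E[X]=ab,\qquad \operatorname{Var}(X)=\frac{\mu^2}{a},\qquad \mathbb E\big[e^{-\lambda X/\mu}\big]=\Big(1+\frac{\lambda}{a}\Big)^{-a}\quad(\lambda\ge0).$$

For such rewards, Geist (2015) introduced the Γ-UCB($\alpha,a_0$) strategy, which extends the MUCB strategy of Jouini and Moy (2012), and proved that its regret is logarithmic. The proof follows the pattern of Auer et al. (2002) and Bubeck and Cesa-Bianchi (2012, Ch. 2). If a suboptimal arm is pulled, then the best arm is underestimated, or the pulled arm is overestimated, or its sample size is below a well-chosen threshold. Both tails of the Gamma law must then be controlled. The left tail is sub-Gaussian and easy. The right tail is only sub-gamma, and it accounts for most of the work and for the intricate constant in the bound.

We show that the right tail and the threshold can both be dropped. As long as the index of an arm exceeds the best mean, its total reward is nearly what the best arm would pay on average. By Wald's identity, its expected total reward is its own mean times its expected number of pulls. Comparing the two bounds this number directly. The proof below is self-contained, and Sec. 4 says where its ingredients come from.

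## 2. Γ-UCB($\alpha,a_0$)

There are $K$ arms. The $s$-th pull of arm $i$ returns $X_{i,s}\sim\Gamma(a_i,b_i)$, and all these variables are independent. The player knows only a number $a_0$ with $0<a_0\le\min_i a_i$. Let $\mu_i=a_ib_i$, let $i_*$ be an arm with the largest mean $\mu_*$, and let $\rho_i=\mu_i/\mu_*$. Denote by $I_t$ the arm pulled at round $t$, and by $T_i(t)$ the number of pulls of arm $i$ during rounds $1,\dots,t$. The regret after $n$ rounds is

$$R_n=n\mu_*-\mathbb E\Big[\sum_{t=1}^n\mu_{I_t}\Big]=\mu_*\sum_{i:\rho_i<1}(1-\rho_i)\,\mathbb E[T_i(n)].$$

Given a parameter $\alpha$, set

$$c_t=\frac{2\alpha\ln t}{a_0},\qquad S_{i,s}=X_{i,1}+\dots+X_{i,s},\qquad U_{i,s}(t)=\frac{S_{i,s}/s}{\big(1-\sqrt{c_t/s}\,\big)_+},$$

where $U_{i,s}(t)=\infty$ whenever $s\le c_t$, and in particular when $s=0$. The *index* of arm $i$ at round $t$ is $U_{i,T_i(t-1)}(t)$, and Γ-UCB($\alpha,a_0$) pulls an arm of largest index. Ties may be broken by any rule based on the past and on independent randomization.

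Clearing the denominator gives, for every $s\ge0$,

$$U_{i,s}(t)<\mu_*\iff S_{i,s}<\mu_*\big(s-\sqrt{c_ts}\,\big).\tag{1}$$

When $s\le c_t$, both statements are false.

## 3. Regret

Here is the result to be proved, in its original form.

**Theorem 1 (Geist, 2015)** *For $\rho\in(0,1)$, let*

$$g(\rho)=\frac{3\rho+1-(\rho+1)\sqrt{1+4\rho-\rho^2}}{\rho^2}.$$

*If $a_0\le\min_i a_i$ and $\alpha>2$, then for every $n\ge1$ the regret of Γ-UCB($\alpha,a_0$) obeys*

$$R_n\le\mu_*\sum_{i:\rho_i<1}\left(\frac{\alpha(1-\rho_i)}{a_0\,g(\rho_i)}\ln n+\frac{\alpha(1-\rho_i)}{\alpha-2}\right).$$

The only deviation inequality we need is the standard one for the left tail. It will be applied to arm $i_*$ alone.

**Lemma 2 (Left tail)** *Let $S$ be a sum of $s\ge1$ independent $\Gamma(a,b)$ variables of mean $\mu$, with $a\ge a_0$. For every $c>0$,*

$$P\big(S<\mu(s-\sqrt{cs}\,)\big)\le e^{-a_0c/2}.$$

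**Proof** Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, we have $(1+\lambda/a)^{-a}\le e^{-\lambda+\lambda^2/(2a_0)}$ for $\lambda>0$. Markov's inequality for $e^{-\lambda S/\mu}$ therefore bounds the probability by $e^{-\lambda\sqrt{cs}+s\lambda^2/(2a_0)}$. Take $\lambda=a_0\sqrt{c/s}$. ■

**Proof [Theorem 1]** Fix an arm $i$ with $\rho=\rho_i<1$, and write $T=T_i(n)$, $m=\mathbb E[T]$ and $c=c_n$. We will show that

$$m\le\Big(\frac{1+\rho}{1-\rho}\Big)^2c+\frac{\alpha}{\alpha-2}.\tag{2}$$

We may assume that $m>\frac{\alpha}{\alpha-2}$. As $m\le n$, this forces $n\ge2$.

*The last high index.* Let $L$ be the largest $s\in\{0,\dots,T\}$ such that $S_{i,s}\ge\mu_*(s-\sqrt{cs}\,)$. It exists because $s=0$ qualifies. Write $\ell=\mathbb E[L]$.

Call a round *bad* if the index of $i_*$ at that round is below $\mu_*$. By (1), Lemma 2 and a union bound over the sample sizes $1,\dots,t-1$ of arm $i_*$, round $t$ is bad with probability at most $(t-1)t^{-\alpha}$.

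If $L<s<T$, then pull number $s+1$ of arm $i$ is made with an index below $\mu_*$, by (1) and because $c_t\le c$ for $t\le n$. The pulled arm has the largest index, so that round is bad. Hence $T-L-1$ is at most the number of bad rounds up to $n$, and

$$m-\ell\le1+\sum_{t=2}^n\frac{t-1}{t^\alpha}\le\min\Big\{\frac{\alpha-1}{\alpha-2},\;2\ln n\Big\}.\tag{3}$$

Indeed, the middle expression is at most $1+\int_1^\infty t^{1-\alpha}\,dt$, and it is also at most $\frac54+\int_2^n\frac{dt}{t}\le\ln(2n)\le2\ln n$.

*Wald's identity.* Let $Y_s=X_{i,s}/\mu_*-\rho$, so that $\mathbb E[Y_s]=0$ and $\mathbb E[Y_s^2]\le\rho^2/a_0$. Whether pull number $s$ of arm $i$ takes place by round $n$ is decided without seeing $X_{i,s}$. Thus the event $\{T\ge s\}$ is independent of $Y_s$. Summing over $s\le n$ and using $\sum_{s=1}^nP(T\ge s)=m$, we get

$$\mathbb E\Big[\sum_{s=1}^TY_s\Big]=0\qquad\text{and}\qquad\mathbb E\Big[\sum_{s=1}^TY_s^2\Big]\le\frac{\rho^2m}{a_0}.\tag{4}$$

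On the other hand,

$$\begin{aligned}
(1-\rho)L&\le\sqrt{cL}+\sum_{s=1}^TY_s-\sum_{s=L+1}^TY_s&&\text{(by definition of }L)\\
&\le\sqrt{cL}+\sum_{s=1}^TY_s+\sqrt{(T-L)\sum_{s=1}^TY_s^2}&&\text{(by Cauchy–Schwarz).}
\end{aligned}$$

Take expectations, using (4) and the inequality $\mathbb E[\sqrt{VW}]\le\sqrt{\mathbb E[V]\,\mathbb E[W]}$ for $V,W\ge0$:

$$(1-\rho)\,\ell\le\sqrt{c\ell}+\rho\sqrt{\frac{(m-\ell)\,m}{a_0}}.\tag{5}$$

*Solving for $\ell$.* Since $m>\frac{\alpha}{\alpha-2}$, the first bound in (3) gives $m-\ell\le(1-\frac1\alpha)m$, that is, $m\le\alpha\ell$. The second bound in (3) then gives $(m-\ell)m/a_0\le c\ell$. So (5) implies

$$(1-\rho)\,\ell\le(1+\rho)\sqrt{c\ell},\qquad\text{whence}\qquad\ell\le\Big(\frac{1+\rho}{1-\rho}\Big)^2c.$$

Adding the first bound in (3) proves (2).

It remains to compare constants. Let $r=\sqrt{1+4\rho-\rho^2}$. Expanding shows that $(1+3\rho)^2-(1+\rho)^2r^2=\rho^2(1-\rho)^2$. Moreover, $\rho^2\le\rho$ gives $1+3\rho\ge(1+\rho)^2$ and $r\ge1+\rho$. Consequently,

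$$\frac1{g(\rho)}=\frac{1+3\rho+(1+\rho)r}{(1-\rho)^2}\ge2\Big(\frac{1+\rho}{1-\rho}\Big)^2.\tag{6}$$

By (2) and (6), $\mathbb E[T_i(n)]\le\frac{\alpha\ln n}{a_0g(\rho_i)}+\frac{\alpha}{\alpha-2}$. Multiplying by $\mu_*(1-\rho_i)$ and summing over the suboptimal arms ends the proof. ■

**Remark 3 (About the leading constant)** Insert $m\le\alpha\ell$ and the first bound in (3), rather than the second, into (5). This yields, for every $n\ge1$,

$$\mathbb E[T_i(n)]\le\frac{\alpha}{a_0(1-\rho_i)^2}\left(\sqrt{2\ln n}+\rho_i\sqrt{\frac{\alpha-1}{\alpha-2}}\right)^2+\frac{\alpha}{\alpha-2},$$

and therefore

$$\limsup_{n\to\infty}\frac{R_n}{\mu_*\ln n}\le\sum_{i:\rho_i<1}\frac{2\alpha}{a_0(1-\rho_i)}.$$

By the identity in (6), the corresponding term of Theorem 1 is larger by a factor that increases from $1$ to $4$ as $\rho_i$ goes from $0$ to $1$.

**Remark 4 (About the suboptimal arms)** The proof uses the Gamma law of arm $i_*$ only. Theorem 1 and Remark 3 thus remain true if every other arm $i$ has an arbitrary law on $(0,\infty)$ with variance at most $\mu_i^2/a_0$. This includes log-normal and Pareto laws meeting the variance condition, for which the exponential right-tail bound of the original proof is false.

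## 4. Discussion

The only earlier proof of Theorem 1 that we know is that of Geist (2015). Table 1 lists what each proof requires.

| | Geist (2015) | This note |
|---|---|---|
| Best arm | left-tail Chernoff bound, union bound | the same |
| Suboptimal arm | sub-gamma cumulant bound, its Legendre–Fenchel transform, the inverse of that transform, a second union bound | mean and variance |
| Counting the pulls | three-event alternative, with a threshold chosen to separate the two confidence bounds | the inequalities (3) and (5) |
| Role of $g$ | defines the threshold | appears only in the final comparison (6) |

Table 1: Ingredients of the two proofs.

Other short analyses of UCB strategies still rely on the right tail. Garivier and Cappé (2011) and Lattimore and Szepesvári (2020, Ch. 7–8) count pulls by sample size rather than by round. This saves a union bound, but it keeps a threshold and an exponential bound on the overestimation of a suboptimal arm. The unified argument of Krishnamurthy (2025) assumes two-sided concentration and gives the regret up to constant factors. Closest in spirit is the fixed-horizon analysis of Ren and Zhang (2024), where a suboptimal arm also contributes a second moment. That step uses the fact that all normalized sums of Gaussian rewards have the same law, which fails for Gamma rewards.

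Our individual tools are classical. Lemma 2 is the easy half of Lemma 2 of Geist (2015); see also Boucheron et al. (2013, Ch. 2). Bad rounds are counted as in Auer et al. (2002). Looking at the last sample size at which an index is high goes back at least to Agrawal (1995). Eq. (4) is the identity of Wald (1944), whose use for the first crossing of a square-root boundary is standard in sequential analysis; Ren and Zhang (2024) use it in this way for Brownian motion. The constant of Remark 3 is the multiplicative analogue of the known asymptotic constant of additive UCB (Lattimore and Szepesvári, 2020, Ch. 8; Fan and Glynn, 2022).

What we add is the way these tools are joined in (5). The variable $L$ is not a stopping time, so Wald's identity does not apply to it. It does apply to $T$, and optimism keeps $T-L$ so small that the Cauchy–Schwarz inequality is enough to pass from one to the other.

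## 5. Conclusion

The regret bound of Γ-UCB($\alpha,a_0$) follows from a left-tail bound for the best arm and two moments of each other arm. Leaving out the right tail shortens the proof, lowers the leading constant and enlarges the class of admissible rewards. Since the indexes enter only through (1), the argument may also be useful for other strategies whose exploration is governed by a square-root boundary.
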